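\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Overfitting in Dictionary Learning Based Regularization:\\ A Sharp Threshold for the Patch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind dictionary learning fits an orthogonal matrix to the overlapping $p\times p$ patches of the same $N\times N$ image that it is meant to regularize. In this article we ask how large the patches may be before the dictionary starts to sparsify pure noise. Counting parameters suggests $p\approx\sqrt N$. We show that the threshold is $p\approx N/\sqrt{\log N}$. For white noise and all $2\le p\le N$, the expected share of the energy that survives the dictionary step exceeds its value for a fixed dictionary by an amount of exact order $\min\{1,p\sqrt{\log p}/N\}$. This share tends to one if and only if $p\sqrt{\log p}/N\to\infty$. In that regime a Ramsey-type argument shows that \emph{every} image has a dictionary in which its patches are sparse. In particular, the regularizer degenerates when the mesh is refined at a fixed physical patch size. The upper bound rests on a transport coupling, which yields a sharp uniform law of large numbers for nonlinear functionals of Gaussian convolutions.
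\end{abstract}

\section{Introduction}

Patch based dictionary learning is a widely used way of adapting a regularizer to data. Its blind form needs no training set, because the dictionary is fitted to the image under reconstruction \cite{EA,CJSZ,RB}. Dong, Hinterm\"uller and Sirotenko \cite{DHS} recently built this idea into a function space model for quantitative magnetic resonance imaging (MRI). Their regularizer discretizes a parameter map with mesh size $1/N$, collects all $N^2$ overlapping $p\times p$ patches in a matrix $Pu$, and evaluates
\begin{equation}\label{eq:dl}
 \min_{D\in O_K,\;C\in\R^{K\times N^2}}\ \frac12\|Pu-DC\|_F^2+\beta\|C\|_1,\qquad K=p^2,
\end{equation}
where $O_K$ is the orthogonal group. The product $DC$ serves as a denoised version of $Pu$, and their nested algorithm is designed to solve \eqref{eq:dl} accurately. They mention overfitting as one reason for learning on small patches, but their model prescribes no relation between $p$ and the mesh size. This leads to a question that does not seem to have been studied:
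\begin{quote}
\emph{How large can the patches be before \eqref{eq:dl} mistakes noise for structure?}
\end{quote}

There are two natural guesses. The dictionary has about $p^4/2$ free parameters and the image has $N^2$ pixels, which suggests $p\approx\sqrt N$. If the $N^2$ patches behaved like independent samples in $\R^{K}$, one would expect $p\approx N$ instead. Both guesses are wrong. The governing parameter is
\begin{equation}\label{eq:Lambda}
 \Lambda:=\frac{p^2\log p}{N^2}.
\end{equation}
The logarithm comes from the freedom to group frequencies whose local amplitudes happen to resemble each other throughout the image.

Generalization bounds for dictionary learning \cite{VMB,GJBKS} assume independent samples, as do the related results on projection pursuit \cite{BKN,MZ}. One can reduce to that setting by splitting the patches into $K$ families of disjoint ones. Symmetrization and contraction then give an error of order $p^2/N$, which reproduces the first guess. Overlapping patches turn the atoms into convolution filters \cite{PB}. For \emph{quadratic} functionals of Gaussian convolutions a factor $\sqrt{\log p}$ is classical \cite{Me,XW}, and chaos estimates are available \cite{KMR}. These results say nothing about \eqref{eq:dl}, since the sum of the squared coefficients is the same for all $D\in O_K$. The $\ell^1$ estimates of \cite{DJR} cover filters with at most about the square root of the signal length many entries, which again corresponds to $p\lesssim\sqrt N$.

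\paragraph{Contributions}
\begin{enumerate}
\item We prove a uniform law of large numbers with error $\sqrt\Lambda+\Lambda$ for nonlinear functionals of all $p\times p$ filters applied to one stationary Gaussian image (Theorem~\ref{thm:lln}). The proof combines Talagrand's transport inequality \cite{Ta96} with a sequential coupling in the manner of Marton \cite{Ma}. Bounding a selection bias by information, and chaining such bounds, are ideas from \cite{RZ,AAV}. The additional ingredient is to reveal the filter in decreasing order of spectral height, so that the errors of the different heights add in square.
\item We show that for white noise the gain from learning is of exact order $\min\{1,\sqrt\Lambda\}$ in the whole range $2\le p\le N$ (Theorem~\ref{thm:exact}).
\item We show that for $\Lambda\to\infty$ every image is sparse in some orthogonal dictionary (Theorem~\ref{thm:all}), and that this fails for noise as long as $\Lambda$ stays bounded (Theorem~\ref{thm:nocollapse}, Corollary~\ref{cor:regimes}). The first result uses Szemer\'edi's cube lemma \cite{Sz} and the fact, familiar from the theory of thin sets \cite{FP}, that a cube of frequencies carries polynomials with a small ratio of $L^1$ to $L^2$ norm. The second uses the updates of \cite{GLS} at a sequence of precisions. It is related to Talagrand's selection theorem for characters \cite{Ta98}, for which a hierarchical online compression approach appears in \cite{BIK}.
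\end{enumerate}

\section{Dictionary learning on overlapping patches}

\subsection{The regularizer and the retained energy}
Let $2\le p\le N$, $\Omega=(\Z/N\Z)^2$ and $Q=\{0,\dots,p-1\}^2$. Patches wrap around periodically, so the columns of $Pu$ are $P_xu=(u(x+y))_{y\in Q}$, $x\in\Omega$. We put $\sigma(u)=\|u\|_2/N$ and note that $\|Pu\|_F^2=KN^2\sigma(u)^2$. Constants in $\lesssim$ and $O(\cdot)$ are absolute unless stated otherwise. The letter $\gamma$ denotes a standard Gaussian variable or vector, and $X$ a uniform point of $\Omega$. Both are independent of everything else.

Let $\mathcal R_\beta(u)$ be the value of \eqref{eq:dl} divided by $KN^2$. For $f\in\R^Q$ and $\varphi:\R\to\R$ we set
\[
 Z_\varphi(f)=\frac1{N^2}\sum_{x\in\Omega}\varphi(\langle f,P_xu\rangle),\qquad \varphi_\beta(t)=(|t|-\beta)_+^2 .
\]
Writing $d_1,\dots,d_K$ for the columns of $D$, we define
\[
 \mathcal E_\beta(u)=\max_{D\in O_K}\frac1K\sum_{l=1}^KZ_{\varphi_\beta}(d_l),\qquad
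 \mathcal S(u)=\min_{D\in O_K}\frac{\|D^\top Pu\|_1}{KN^2}.
\]

\begin{lemma}[Elimination of the coefficients]\label{lem:elim}
Every global minimizer of \eqref{eq:dl} satisfies $\|DC\|_F^2=KN^2\mathcal E_\beta(u)$. Moreover, for $0<\delta\le\beta$,
\[
 \mathcal R_\beta(u)=\tfrac12\big(\sigma(u)^2-\mathcal E_\beta(u)\big),\qquad
 \mathcal R_\beta(u)\le\beta\,\mathcal S(u),\qquad
 \mathcal S(u)\le\delta+2\mathcal R_\beta(u)/\delta .
\]
\end{lemma}
\begin{proof}
For fixed $D$, the optimal $C$ is obtained by soft thresholding $D^\top Pu$. An entry $t$ produces a coefficient with square $\varphi_\beta(t)$ and contributes $\frac12(t^2-\varphi_\beta(t))$ to the objective. It remains to observe that $\delta|t|-\delta^2\le t^2-\varphi_\beta(t)\le2\beta|t|$.
\end{proof}

Thus $\mathcal E_\beta(u)$ is the energy per entry that the denoiser retains. If $u$ is white noise with unit variance, every \emph{fixed} dictionary retains on average
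\[
 e(\beta):=\E\,\varphi_\beta(\gamma)<1 .
\]
The difference $\E\,\mathcal E_\beta(u)-e(\beta)$ is therefore due to overfitting alone.

\subsection{Filters and Gaussian images}
Let $\widehat\Omega=\{0,1/N,\dots,(N-1)/N\}^2$, and let $\|b\|^2=N^{-2}\sum_\xi|b(\xi)|^2$ for $b:\widehat\Omega\to\mathbb C$. For $f\in\R^Q$ put $\hat f(\xi)=\sum_yf(y)e^{2\pi i\xi\cdot y}$, so that $\|\hat f\|=\|f\|_2$. The Fourier basis of a patch is $e_c(y)=p^{-1}e^{2\pi ic\cdot y/p}$, $c\in Q$.

We call $c/p+[0,1/p)^2$ the \emph{cell} $c$. It contains at most $4N^2/K$ points of $\widehat\Omega$. Let $m_c(f)$ be the $C^4([0,1]^2)$ norm of $t\mapsto\hat f((c+t)/p)$. The embedding $H^6\hookrightarrow C^4$ and Plancherel's theorem give
\begin{equation}\label{eq:mc}
 \sum_cm_c(f)^2\lesssim K\sum_{|\alpha|\le6}\int_{[0,1]^2}\big|p^{-|\alpha|}\partial^\alpha\hat f\big|^2\,d\xi\lesssim K\|f\|_2^2 .
\end{equation}
By \cite{KT}, for $0<\varepsilon\le1$ the unit ball of $C^4([0,1]^2,\mathbb C)$ contains an $\varepsilon$-net for the supremum norm with $\exp(O(\varepsilon^{-1/2}))$ elements.

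Let $W=(W(\xi))_{\xi\in\widehat\Omega}$ have independent standard Gaussian real and imaginary parts, and set
\[
 U_b(x)=\frac1N\re\sum_{\xi}b(\xi)W(\xi)e^{2\pi i\xi\cdot x}.
\]
Then $U_1$ is white noise and $\langle f,P_xU_a\rangle=U_{a\hat f}(x)$. The images $U_a$ with $|a|\le1$ are the centered stationary Gaussian images with spectral density at most one. If $a$ is a sampling mask, $U_a$ is the real part of the zero-filled reconstruction of measurement noise. For deterministic $b=(b^1,\dots,b^m)$, the vector $U_b(x)$ has covariance $\Gamma(b)=N^{-2}\re\sum_\xi b(\xi)b(\xi)^*$.

\section{The amount of noise that is learned}

\subsection{A coupling for data dependent filters}
A learned filter depends on $W$, so its response need not be Gaussian. We show that it is nearly Gaussian if the high parts of its spectrum have short descriptions. We write $\Ent$ for Shannon entropy. By prefix coding, a random list with entries from an alphabet of size $M$ has entropy at most
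\begin{equation}\label{eq:list}
 \log2+\log(2M)\,\E[\text{length of the list}].
\end{equation}

\begin{definition}[Graded description]
Let $b:\widehat\Omega\to\mathbb C^m$ be random and arbitrarily dependent on $W$. A \emph{graded description} of $b$ consists of random levels $j(c)\in\{0,\dots,J\}$ of the cells and finitely valued random variables $Y_J,\dots,Y_0$. Each $Y_j$ is required to determine $Y_{j+1},\dots,Y_J$, the set of cells of level $j$, and the values of $b$ on these cells.
\end{definition}

\begin{lemma}[Gaussian coupling]\label{lem:coupling}
Let $b$ have a graded description with $|b^l|\le M_l2^{j(c)}$ on every cell $c$, for constants $M_l$. Let $\Sigma\succeq\Gamma(b)$ be a matrix determined by $Y_J$, and put
\[
 G=U_b(X)+(\Sigma-\Gamma(b))^{1/2}\gamma .
\]
Then there is a random vector $G'$ whose conditional law given $Y_J$ is $\mathcal N(0,\Sigma)$ and which satisfies
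\[
 \E|G_l-G_l'|^2\le\frac{2M_l^2}{N^2}\sum_{j=0}^J4^j\Ent(Y_j),\qquad l=1,\dots,m.
\]
\end{lemma}
\begin{proof}
We use the following form of Talagrand's inequality \cite{Ta96}. If $\mu$ has finite relative entropy $\mathrm D(\mu)$ with respect to a standard Gaussian measure, then the Knothe--Rosenblatt map $\mathcal T$ from $\mu$ to that measure satisfies $\int|\mathcal Tw-w|^2d\mu\le2\mathrm D(\mu)$. This map is built from conditional distribution functions, so it depends measurably on parameters.

Let $W_j$ and $W_{>j}$ be the restrictions of $W$ to the cells of level $j$ and of level greater than $j$. Let $\mu_j$ be the conditional law of $W_j$ given $(Y_j,W_{>j})$. On an event $\{Y_j=y\}$ both index sets are fixed, and the conditional law of $W$ has density at most $1/\mathbb P(Y_j=y)$ with respect to its Gaussian law. The chain rule for relative entropy therefore gives $\E\,\mathrm D(\mu_j)\le\Ent(Y_j)$. Let $W_j'$ be the image of $W_j$ under the map belonging to $\mu_j$. Then
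\begin{equation}\label{eq:T2}
 \E|W_j-W_j'|^2\le2\Ent(Y_j).
\end{equation}
Let $\mathcal F_j$ be generated by $(X,Y_j,W_{>j})$, so that $\mathcal F_J\subset\dots\subset\mathcal F_0$. Conditionally on $\mathcal F_j$, the vector $W_j'$ is standard Gaussian, and for $j\ge1$ it is $\mathcal F_{j-1}$-measurable.

Define $G'$ like $G$, with every $W_j$ replaced by $W_j'$. The contribution $V_j$ of level $j$ to $G'$ has conditional law $\mathcal N(0,\Gamma_j)$ given $\mathcal F_j$, where $\Gamma_j$ is $\mathcal F_j$-measurable and $\sum_j\Gamma_j=\Gamma(b)$. Integrating out $\gamma$ and then conditioning on $\mathcal F_0,\dots,\mathcal F_J$ in turn, we obtain for $\theta\in\R^m$
\[
 \E\big[e^{i\theta\cdot G'+\theta^\top\Sigma\theta/2}\,\big|\,Y_J\big]
 =\E\Big[\prod_je^{i\theta\cdot V_j+\theta^\top\Gamma_j\theta/2}\,\Big|\,Y_J\Big]=1 .
\]
This identifies the law of $G'$. By Parseval's identity, the average of $|G_l-G_l'|^2$ over $X$ is at most $N^{-2}M_l^2\sum_j4^j|W_j-W_j'|^2$. We conclude with \eqref{eq:T2}.
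\end{proof}

\subsection{A uniform law of large numbers}

\begin{theorem}[Uniform law of large numbers]\label{thm:lln}
Let $u=U_a$ with deterministic $a$, $|a|\le1$. Let $\varphi\in C^1(\R)$ have a $2$-Lipschitz derivative with $\varphi'(0)=0$. Then
\[
 \E\sup_{\|f\|_2\le1}\big|Z_\varphi(f)-\E Z_\varphi(f)\big|\lesssim\sqrt\Lambda+\Lambda .
\]
\end{theorem}
\begin{proof}
By monotone convergence we may restrict the supremum to a finite set containing $0$. Since the hypotheses also hold for $-\varphi$, we may drop the absolute value. Let $f$ be a maximizer, $b=a\hat f$ and $s=\|b\|^2\le1$. With $e_\varphi(v)=\E\varphi(\sqrt v\gamma)$, the quantity to be bounded is
\[
 \chi=\E\varphi(U_b(X))-\E\,e_\varphi(s).
\]

\emph{Step I: Quantization.} Let $j(c)$ be the smallest $j\ge0$ with $m_c(f)\le2^j$. By \eqref{eq:mc} there is an absolute $C_0\ge1$ with
\begin{equation}\label{eq:levels}
 \sum_c4^{j(c)}\le C_0K ,
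\end{equation}
so we can take $J=\lfloor\log_4(C_0K)\rfloor$. Put $b_0=0$. For $i\ge1$ fix a net of the $C^4$ unit ball with precision $4^{-i}/(2\sqrt{C_0})$ and $\exp(O(2^i))$ elements. On each cell, replace $\hat f$ by the nearest function of the form $2^{j(c)}$ times a net element, and multiply by $a$. This defines $b_i$. For all $i\ge0$,
\begin{equation}\label{eq:bi}
 \|b_i-b\|\le4^{-i},\qquad\text{and}\qquad |b_i|\le2^{j(c)},\quad|b_i-b|\le4^{-i}2^{j(c)}\quad\text{on cell }c.
\end{equation}

\emph{Step II: Telescoping.} Put $s_i=4^{-i}\lceil4^is\rceil$ and $v_i=s_i+16\cdot4^{-i}$. Then $s_{i+1}$ determines $s_i$, and $12\cdot4^{-i}\le v_i-v_{i+1}\le13\cdot4^{-i}$. Let
\[
 \Gamma=\Gamma(b_{i+1},\,b_i-b_{i+1}),\qquad\Sigma=\operatorname{diag}(v_{i+1},\,v_i-v_{i+1}).
\]
By \eqref{eq:bi} we have $\Gamma_{11}\le s+4^{-i}$ and $|\Gamma_{12}|,\Gamma_{22}\le2\cdot4^{-i}$. Hence $\Sigma-\Gamma$ is diagonally dominant with positive diagonal, and $\Sigma\succeq\Gamma$. In particular $v_i\ge\|b_i\|^2$, and we may define
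\[
 \chi_i=\E\varphi\Big(U_{b_i}(X)+\sqrt{v_i-\|b_i\|^2}\,\gamma\Big)-\E\,e_\varphi(v_i).
\]
Then $\chi_0=0$, and $\chi_i\to\chi$ by dominated convergence.

\emph{Step III: The increments.} Fix $i$. Let $Y_j$ consist of $s_{i+1}$ and the list of all cells of level at least $j$, each with its level and its net elements for $b_i$ and $b_{i+1}$. This is a graded description of $(b_{i+1},b_i-b_{i+1})$. By \eqref{eq:list},
\[
 \Ent(Y_j)\lesssim2^i+(\log p+2^i)\,\E\#\{c:j(c)\ge j\}.
\]
Together with \eqref{eq:levels} this yields $\sum_j4^j\Ent(Y_j)\lesssim2^iK\log p$. Let $G=(A,B)$ and $G'=(A',B')$ be the vectors from Lemma~\ref{lem:coupling}, and let $\delta_i=\sqrt{2^i\Lambda}$. Then
\[
 \|A-A'\|_{L^2}\lesssim\delta_i,\qquad\|B-B'\|_{L^2}\lesssim4^{-i}\delta_i,\qquad\|A'\|_{L^2}\lesssim1,\qquad\|B'\|_{L^2}\lesssim2^{-i}.
\]
The Gaussian terms added in $A$ and in $A+B$ have variances $v_{i+1}-\|b_{i+1}\|^2$ and $v_i-\|b_i\|^2$. With $\Psi(A,B)=\varphi(A+B)-\varphi(A)$ we therefore have $\chi_i-\chi_{i+1}=\E\Psi(A,B)-\E\Psi(A',B')$. Changing first $B$ and then $A$ gives
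\[
 |\Psi(A,B)-\Psi(A',B')|\le2(|A|+|B|+|B'|)\,|B-B'|+2|B'|\,|A-A'| .
\]
By the Cauchy--Schwarz inequality,
\[
 |\chi_i-\chi_{i+1}|\lesssim(1+\delta_i)4^{-i}\delta_i+2^{-i}\delta_i\lesssim2^{-i/2}\sqrt\Lambda+2^{-i}\Lambda .
\]
Summation over $i$ proves the claim.
\end{proof}

\subsection{The exact order}
Theorem~\ref{thm:lln} controls the best single atom. We now show that a whole orthonormal basis attains the same order.

\begin{theorem}[Exact order of overfitting]\label{thm:exact}
Let $u$ be white noise with unit variance and let $\beta>0$. There are $c_\beta>0$ and an absolute constant $C$ such that for all $2\le p\le N$
\[
 c_\beta\min\Big\{1,\frac{p\sqrt{\log p}}N\Big\}\le\E\,\mathcal E_\beta(u)-e(\beta)\le C\min\Big\{1,\frac{p\sqrt{\log p}}N\Big\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:lln} if $\Lambda\le1$, and from $\mathcal E_\beta\le\sigma^2$ otherwise.

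For the lower bound write $\varphi=\varphi_\beta$. Fix an orthonormal basis $(d_i)$, put $g_i(x)=\langle d_i,P_xu\rangle$, and define for $i\neq j$
\[
 \psi_{ij}=\varphi\Big(\frac{g_i+g_j}{\sqrt2}\Big)+\varphi\Big(\frac{g_i-g_j}{\sqrt2}\Big)-\varphi(g_i)-\varphi(g_j),\qquad F_{ij}=\frac1{N^2}\sum_x\psi_{ij}(x).
\]
The variables $\psi_{ij}(x)$ are centered and have bounded fourth moments. Rotating disjoint pairs of atoms by $45^\circ$ preserves orthonormality. Hence
\begin{equation}\label{eq:matching}
 \E\,\mathcal E_\beta(u)-e(\beta)\ge\frac1K\,\E\max_{\mathcal M}\sum_{\{i,j\}\in\mathcal M}F_{ij},
\end{equation}
where $\mathcal M$ ranges over all matchings of $\{1,\dots,K\}$.

Let $H_2(t)=t^2-1$ and $H_4$ be the monic Hermite polynomials. If $g,z,z'$ are jointly Gaussian and standard, and $z,z'$ are independent, then $H_2(z)H_2(z')$ lies in the fourth Wiener chaos, and
\begin{equation}\label{eq:hermite}
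 \E[\varphi(g)H_2(z)H_2(z')]=\kappa\,(\E gz)^2(\E gz')^2,\qquad\kappa=\E[\varphi(\gamma)H_4(\gamma)]=\frac{4\beta e^{-\beta^2/2}}{\sqrt{2\pi}}>0 .
\end{equation}
In Steps I--III we assume $p\ge p_0$ for a large absolute constant $p_0$. We take for $(d_i)$ the real Fourier basis, which consists of the real vectors $e_c$ and of $\sqrt2\re e_c,\sqrt2\im e_c$ for each remaining pair $\pm c$.

\emph{Step I: A change of measure for each pair.} Choose $k=\lfloor N/p\rfloor^2$ disjoint patches, called tiles, with corners $w$. Note that $\frac14\le kK/N^2\le1$. The variables $g_i(w)$ are independent over all $i$ and $w$. Let $h$ be a bounded function with $\E h(\gamma)=0$ and $\|h(\gamma)-H_2(\gamma)\|_{L^2}\le\eta\le\frac12$. Let $\theta=\theta_0\min\{1,\sqrt\Lambda\}$, where $\theta_0\le\frac14$ and $\theta_0\|h\|_\infty^2\le1$. Both $\eta$ and $\theta_0$ will depend only on $\beta$. Put
\[
 L_{ij}=\prod_w\big(1+\theta\,h(g_i(w))\,h(g_j(w))\big).
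\]
This is a probability density, and $\E L_{ij}^2\le\exp(16\theta^2k)\le p$. Write $\E_{ij}$ and $\mathbb P_{ij}$ for the corresponding expectation and probability.

Under $\mathbb P_{ij}$ the tiles and the remaining pixels are still independent. A patch meets at most four tiles, so $\E_{ij}\psi_{ij}(x)^2\lesssim1$. Moreover $\psi_{ij}(x)$ and $\psi_{ij}(x')$ are independent for all but $O(K)$ points $x'$. Thus $F_{ij}$ has variance $O(K/N^2)$ under $\mathbb P_{ij}$. Expanding the at most four relevant factors of $L_{ij}$ and using stationarity, we get
\begin{equation}\label{eq:mean}
 \E_{ij}F_{ij}=\frac{\theta k}{N^2}\sum_x\E\big[\psi_{ij}(x)\,h(g_i(0))\,h(g_j(0))\big]+O(\theta^2).
\end{equation}
The sum can be restricted to the at most $4K$ points $x$ whose patch meets $Q$. Since $K/N^2\lesssim\min\{1,\Lambda\}$, it follows that
\begin{equation}\label{eq:second}
 \E_{ij}F_{ij}^2\lesssim\theta^2/\theta_0^2 .
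\end{equation}

\emph{Step II: The mean is positive.} Let $r_{ij}(x)=\E[g_i(x)g_j(0)]$. For each $x$ this matrix is a contraction, so the average of $|r_{ij}(x)|$ over $i\ne j$ is $O(1/p)$. Replace $h$ by $H_2$ and apply \eqref{eq:hermite}. The summand in \eqref{eq:mean}, averaged over $i\ne j$, then equals
\begin{equation}\label{eq:avg}
 \frac\kappa2\Big(\frac1K\sum_ir_{ii}(x)^2\Big)^2+O(\kappa/p+\eta).
\end{equation}
Let $|x|_\infty\le p/10$. A proportion $t\ge0.81$ of the points $y\in Q$ satisfies $x+y\in Q$ in $\Z^2$. Therefore the mean of $r_{ii}(x)$ over the one or two atoms of frequency $\pm c$ differs from $t\cos(2\pi c\cdot x/p)$ by at most $1-t$. The mean of $\cos^2(2\pi c\cdot x/p)$ over $c$ is at least $\frac12$, whence
\[
 \frac1K\sum_ir_{ii}(x)^2\ge\Big(\frac{0.81}{\sqrt2}-0.19\Big)^2>\frac19 .
\]
There are at least $K/100$ such points $x$, and the main term in \eqref{eq:avg} is nonnegative for all others. We choose $p_0$ large, and $\eta$ and $\theta_0$ small compared with $\kappa$. Then the average of $\E_{ij}F_{ij}$ over $i\ne j$ is at least $c_1\kappa\theta$, with $c_1>0$ absolute.

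\emph{Step III: From densities to a matching.} Put $L_i=\sum_{j\ne i}L_{ij}$. Since $\E L_{ij}L_{ij'}=1$ for $j'\ne j$, we have $\E_{ij}L_i\le2K$. For $A>1$, the event $\mathcal G_{ij}=\{L_i\le AK,\ L_j\le AK\}$ thus satisfies $\mathbb P_{ij}(\mathcal G_{ij}^c)\le4/A$. The weights
\[
 \pi_{ij}=L_{ij}\mathbf 1_{\mathcal G_{ij}}/(AK)
\]
obey $\sum_j\pi_{ij}\le1$ for every $i$. By \eqref{eq:second} and the Cauchy--Schwarz inequality we can choose $A=A(\beta)$ such that $\E_{ij}[|F_{ij}|\mathbf 1_{\mathcal G_{ij}^c}]\le c_1\kappa\theta/2$. Consequently
\[
 \E\sum_{i<j}\pi_{ij}F_{ij}\gtrsim\kappa\theta K/A .
\]
Now build a matching greedily, in decreasing order of the positive weights $F_{ij}$. Every pair of positive weight meets a chosen pair of at least the same weight, and the pairs meeting a given pair have total $\pi$-mass at most $2$. So the matching has weight at least $\frac12\sum_{i<j}\pi_{ij}F_{ij}$, and \eqref{eq:matching} gives the claim.

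\emph{Step IV: The case $p<p_0$.} Here it suffices to gain a multiple of $1/N$. Take the pixel basis, and let $F=F_{ij}$ belong to the pixels $0$ and $e=(1,0)$. The variable $V=\sum_yH_2(u(y))H_2(u(y+e))$ satisfies $\|V\|_{L^2}\lesssim N$, and \eqref{eq:hermite} gives $\E FV\ge\kappa/2$. Hence $\|F\|_{L^2}\gtrsim\kappa/N$. As $F$ is an average of centered variables with bounded range of dependence, $\|F\|_{L^4}\lesssim1/N$. H\"older's inequality yields
\[
 \E F_+=\tfrac12\E|F|\ge\tfrac12\|F\|_{L^2}^3/\|F\|_{L^4}^2\gtrsim\kappa^3/N ,
\]
and we conclude again by \eqref{eq:matching}.
\end{proof}

\begin{remark}
The map $u\mapsto\sqrt{\mathcal E_\beta(u)}$ is $1/N$-Lipschitz, so $\mathcal E_\beta(u)$ fluctuates only by $O(1/N)$. For large $p$, Theorem~\ref{thm:exact} therefore describes a typical realization as well. It also shows that the rate in Theorem~\ref{thm:lln} is optimal for $\Lambda\le1$.
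\end{remark}

\section{Collapse of the regularizer for large patches}

So far we have grouped frequencies in pairs. For large $\Lambda$ much bigger groups are available, and they exist without any randomness. A \emph{$d$-cube} in $\Z/p\Z$ is a set of $2^d$ distinct points of the form $c_0+\sum_{r\in I}h_r$, $I\subset\{1,\dots,d\}$.

\begin{lemma}[Cube lemma, cf.\ \cite{Sz}]\label{lem:cube}
If $A\subset\Z/p\Z$ has density at least $\delta$ and $(4/\delta)^{2^d}\le p$, then $A$ contains a $d$-cube.
\end{lemma}
\begin{proof}
We construct $A_0=A$ and $A_r=A_{r-1}\cap(A_{r-1}-h_r)$ with densities $\delta_r\ge2(\delta/2)^{2^r}$. At step $r\le d$ we have $\delta_{r-1}p/2\ge2^{2^d}\ge3^d$. The sum of $|A_{r-1}\cap(A_{r-1}-h)|$ over all $h$ is $\delta_{r-1}^2p^2$. The at most $3^{r-1}$ values $h=\sum_{i<r}\epsilon_ih_i$ with $\epsilon_i\in\{-1,0,1\}$ contribute at most half of it. Some other value $h_r$ therefore gives $\delta_r\ge\delta_{r-1}^2/2$. The subset sums of the $h_r$ are distinct, and any $c_0\in A_d$ yields a cube in $A$.
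\end{proof}

\begin{theorem}[Every image is sparse in its own dictionary]\label{thm:all}
For all $2\le p\le N$ and every $u\in\R^\Omega$,
\[
 \mathcal S(u)\lesssim\Lambda^{-1/11}\sigma(u).
\]
\end{theorem}
\begin{proof}
We normalize $\sigma(u)=1$. Since $\mathcal S\le\sigma$, we may assume that $\Lambda$ is large, and then $p\ge e^\Lambda$. Put $\eta=\Lambda^{-1/11}$ and $q=\lfloor\eta^2p\rfloor\ge1$. By the \emph{cost} of a set of atoms we mean the $\ell^1$ norm of their coefficients, divided by $KN^2$.

\emph{Step I: Nearby patches are almost cyclic shifts.} Split $\Z/N\Z$ into intervals with lengths in $[q,2q]$. Their products form $L\lesssim\eta^{-4}N^2/K$ blocks $B$ with corners $w_B$. For $x=w_B+t\in B$ let $\tilde P_x(y)=(P_{w_B}u)(y+t\bmod p)$. This agrees with $P_xu$ wherever $y+t\in Q$. Hence
\[
 \|P_xu-\tilde P_x\|_2^2\le2\sum_{y\in\Theta}u(w_B+y)^2,
\]
where $\Theta$ consists of the integer points of $[0,p+2q)^2$ with a coordinate in $[0,2q)\cup[p,p+2q)$. The set $\Theta$ is covered by $O(p/q)$ squares of side $q$, so each pixel has $O(p/q)$ representations $w_B+y$ with $y\in\Theta$. It follows that
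\[
 \sum_x\|P_xu-\tilde P_x\|_2^2\lesssim qpN^2\le\eta^2KN^2 .
\]
Replacing $P_xu$ by $\tilde P_x$ thus changes the cost of any dictionary by $O(\eta)$, and we work with $\tilde P_x$ from now on. Define $z_c\in\mathbb C^L$ by $z_c(B)=N^{-1}|B|^{1/2}\langle P_{w_B}u,e_c\rangle$. Then
\begin{equation}\label{eq:model}
 \langle\tilde P_x,e_c\rangle=N|B|^{-1/2}z_c(B)\,e^{2\pi ic\cdot t/p},\qquad\sum_c|z_c|^2\lesssim K .
\end{equation}

\emph{Step II: Monochromatic cubes.} The ball of radius $1/\eta$ in $\mathbb C^L$ has an $\eta$-net with $\nu\le(3/\eta^2)^{2L}$ points. Color each $c$ with $|z_c|\le1/\eta$ by a net point nearest to $z_c$. By \eqref{eq:model}, only $O(\eta^2K)$ frequencies stay uncolored. Let $d$ be maximal with $(4\nu/\eta^2)^{2^d}\le p$. Then
\[
 2^d\gtrsim\frac{\log p}{L\log(1/\eta)}\gtrsim\frac{\Lambda^{7/11}}{\log\Lambda}.
\]
Since $(\pi/\sqrt8)^7>2$, this implies
\begin{equation}\label{eq:decay}
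 (\sqrt8/\pi)^d\lesssim\eta .
\end{equation}
Consider a row $\{c_1\}\times\Z/p\Z$ with $0<c_1<p/2$. While it contains at least $\eta^2p$ unused colored frequencies, one color has density at least $\eta^2/\nu$ in the row, and Lemma~\ref{lem:cube} lets us remove a monochromatic $d$-cube. The resulting disjoint cubes and their negatives cover all but $O(\eta^2K)$ frequencies.

\emph{Step III: The dictionary.} Let $\mathcal C=\{c_I\}$ be one of the cubes, with steps $h_1,\dots,h_d$ and color $z$. For $\omega_1,\dots,\omega_d$ on the unit circle, the vectors
\[
 a_\epsilon=2^{-d/2}\sum_I\Big(\prod_{r\in I}\epsilon_r\omega_r\Big)e_{c_I},\qquad\epsilon\in\{\pm1\}^d,
\]
form an orthonormal basis of the span of the $e_{c_I}$. By the Cauchy--Schwarz inequality, replacing each $z_{c_I}$ in \eqref{eq:model} by $z$ changes their cost by at most $\eta|\mathcal C|/K$. After this replacement, the coefficient of $a_\epsilon$ at $x=w_B+t$ has modulus
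\[
 N|B|^{-1/2}|z(B)|\prod_{r=1}^d\frac{|1+\epsilon_r\bar\omega_re^{2\pi ih_rt_2/p}|}{\sqrt2}.
\]
For independent uniform $\omega_r$, the product has mean $(\sqrt8/\pi)^d$, whatever $t$ and $\epsilon$ are. Moreover $\sum_BN^{-1}|B|^{1/2}|z(B)|\le|z|$. For a suitable choice of the $\omega_r$ the cost of the cube is therefore at most
\[
 \frac1K\sum_{c\in\mathcal C}\Big(\eta+(\sqrt8/\pi)^d(|z_c|+\eta)\Big).
\]
By \eqref{eq:model} and \eqref{eq:decay}, the sum over all cubes is $O(\eta)$.

No used frequency is the negative of a used frequency. Hence the real vectors $\sqrt2\re a_\epsilon$ and $\sqrt2\im a_\epsilon$, taken over all cubes, are orthonormal, and they cost at most twice as much. Complete them arbitrarily to a basis of $\R^Q$. This adds $O(\eta^2K)$ atoms, whose cost is $O(\eta)$ by the Cauchy--Schwarz inequality.
\end{proof}

The decay in Theorem~\ref{thm:all} cannot be faster than a power of $\Lambda$.

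\begin{theorem}[No collapse for bounded $\Lambda$]\label{thm:nocollapse}
For every $\alpha>1/2$ there is $c_\alpha>0$ such that white noise with unit variance satisfies
\[
 \E\,\mathcal S(u)\ge c_\alpha\min\{1,\Lambda^{-\alpha}\}\qquad\text{whenever }2\le p\le c_\alpha N .
\]
\end{theorem}
\begin{proof}
The idea is that an atom with a sparse response has an unusually short graded description, so that Lemma~\ref{lem:coupling} forces the response to be nearly Gaussian after all. The details are given in Appendix~A.
\end{proof}

\section{Consequences for regularization}

We can now characterize both extremes of the behavior of \eqref{eq:dl} on noise.

\begin{corollary}[The threshold]\label{cor:regimes}
Fix $\beta>0$ and let $u$ be white noise with unit variance. Along any sequence of pairs $2\le p\le N$:
\begin{itemize}
\item[(i)] $\E\,\mathcal E_\beta(u)\to e(\beta)$ if and only if $\Lambda\to0$;
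\item[(ii)] $\E\,\mathcal E_\beta(u)\to1$ if and only if $\Lambda\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{thm:exact}. By Lemma~\ref{lem:elim}, the convergence in (ii) is equivalent to $\E\,\mathcal S(u)\to0$. For $\Lambda\to\infty$ this follows from Theorem~\ref{thm:all}. Suppose that $\Lambda$ is bounded along a subsequence. For $p\le c_1N$, Theorem~\ref{thm:nocollapse} with $\alpha=1$ bounds $\E\,\mathcal S(u)$ from below. For $p>c_1N$ the patch size is bounded, and we use $\mathcal S(u)\ge(KN^2)^{-1}\sum_x\|P_xu\|_2\ge(KN^2)^{-1}\|u\|_1$.
\end{proof}

Below the threshold, one sample of a Gaussian texture is as good for learning as its entire distribution. Let $\bar r(D)$ be the expected value of \eqref{eq:dl} with $D$ held fixed, divided by $KN^2$.

\begin{corollary}[Blind learning versus training]
Let $u=U_a$ with $|a|\le1$, and let $D(u)$ be a measurable choice of optimal dictionary in \eqref{eq:dl}. Then $\E\,\bar r(D(u))-\min_D\bar r(D)\lesssim\sqrt\Lambda+\Lambda$.
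\end{corollary}
\begin{proof}
Up to a term independent of $D$, the normalized objective is $-\frac1{2K}\sum_lZ_{\varphi_\beta}(d_l)$. The excess is therefore at most $\sup_f|Z_{\varphi_\beta}(f)-\E Z_{\varphi_\beta}(f)|$, and Theorem~\ref{thm:lln} applies.
\end{proof}

Above the threshold lies the case in which the patches keep their physical size while the mesh is refined.

\begin{corollary}[Mesh refinement]
Fix $\ell\in(0,1]$ and $\beta,\mu>0$, and let $p=\lceil\ell N\rceil$. As $N\to\infty$, $\mathcal R_\beta$ tends to zero uniformly on the images with values in a fixed bounded interval. For any data $v$, every minimizer $u$ of $\frac12\sigma(u-v)^2+\mu\mathcal R_\beta(u)$ satisfies
\[
 \sigma(u-v)^2\lesssim\mu\beta\,\sigma(v)\,(\ell^2\log p)^{-1/11}.
\]
\end{corollary}
\begin{proof}
Here $\Lambda\ge\ell^2\log p$. Combine Theorem~\ref{thm:all} with Lemma~\ref{lem:elim}, and use $v$ as a competitor for $u$.
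\end{proof}

\begin{remark}[Scope]
In the last corollary the method asymptotically returns its input, noise included. This concerns global minimizers at a fixed ratio of $\beta$ to the noise level, and the convergence is only logarithmic in $N$. The experiments of \cite{DHS} use $N=256$ and $p=8$, for which $\sqrt\Lambda\approx0.045$, so our results do not conflict with them. Theorem~\ref{thm:lln} is uniform in the atoms and thus also covers the dictionaries found by an alternating scheme.
\end{remark}

\section{Conclusion and Outlook}

Overfitting of blind orthogonal dictionary learning on overlapping patches is governed by $\Lambda=p^2\log p/N^2$. In terms of the mesh size $\mathfrak h=1/N$, learning gains asymptotically nothing on noise exactly when the physical side length of the patches is $o(|\log\mathfrak h|^{-1/2})$. If the side length is much larger than $|\log\mathfrak h|^{-1/2}$, every image is sparse in its own dictionary.

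Some questions remain open. We have not determined the speed of the collapse, for which our exponents are $1/11$ and $1/2$, and the true exponent may differ between noise and the worst image. We also do not know whether the nested algorithm of \cite{DHS} finds dictionaries like those in Theorem~\ref{thm:all}. Finally, Lemma~\ref{lem:coupling} uses stationarity, and we have not treated a general deterministic image with added noise.

\appendix
\section*{Appendix A: Proof of Theorem~\ref{thm:nocollapse}}

Fix $r\ge4$ with $1/(2-4/r)\le\alpha$, and let $r'$ be the conjugate exponent. In this appendix, constants in $\lesssim$ may depend on $r$. We will choose parameters $\varepsilon,R,T,\tau,\varepsilon'$ in this order, depending only on $r$, and finally take $p/N$ small. Here $R,T\ge1$ are integers and $\tau\ge1$. Constants $C_*$ may depend on the five parameters.

Put $\rho=\E\,\mathcal S(u)$. We may assume $\rho\le1/2$. Choose a minimizing dictionary for $\mathcal S(u)$ measurably, let $f$ be a uniformly chosen column, and put $g(x)=\langle f,P_xu\rangle$. Then $\E|g(X)|=\rho$. By averaging over translates, there is a fixed square $V\subset\Omega$ of side $Tp$ with $\E\,|V|^{-1}\sum_{x\in V}|g(x)|\le\rho$.

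We realize $u$ as $U_1$ outside $V+Q$ and as an independent white noise $u^\bullet$ on $V+Q$. Since the columns form an orthonormal basis,
\begin{equation}\label{eq:iso}
 \E[ff^\top\mid W,u^\bullet]=I/K .
\end{equation}
Norms and bilinear pairings of functions on $V$ refer to the uniform probability measure. By \eqref{eq:iso} we have $\E\|g\|_2^2=1$, so H\"older's inequality gives $\E\|g\|_{r'}\le\rho^{1-2/r}$.

\medskip\noindent\emph{Step I: The response on $V$ nearly determines the atom.}
Put $\zeta_c(x)=p^{-1}\widehat{P_xu}(c/p)$ for $x\in V$. These functions depend only on $u^\bullet$. Call $c$ regular if $\|\zeta_c\|_r\le\tau$. Let $g_0=g$ if $\|g\|_{r'}\le\tau\rho^{1-2/r}$, and $g_0=0$ otherwise. By Markov's inequality, each of these two conditions fails with probability $O(1/\tau)$. Set $y_c=p\langle\zeta_c,g_0\rangle$ for regular $c$, and $y_c=0$ otherwise.

If $c$ is regular and $g_0=g$, then $y_c=\widehat{C_Vf}(c/p)$, where $C_V=|V|^{-1}\sum_{x\in V}P_xu(P_xu)^\top$. Each entry of $C_V-I$ is centered with variance at most $2/|V|$. By \eqref{eq:iso},
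\[
 \E\|C_Vf-f\|_2^2=K^{-1}\E\|C_V-I\|_F^2\le2T^{-2}.
\]
In the two exceptional cases we use $\E[|\hat f(c/p)|^2\mid u^\bullet]=1$ and $\sum_c|\hat f(c/p)|^2=K$, respectively. Altogether
\begin{equation}\label{eq:y}
 \frac1K\,\E\sum_c|y_c-\hat f(c/p)|^2\lesssim T^{-2}+\tau^{-1}.
\end{equation}

\medskip\noindent\emph{Step II: A short description of the levels.}
The function $\Phi(\theta)=\frac12\|\theta\|_r^2$ satisfies the standard smoothness inequality
\[
 \Phi(\theta+h)\le\Phi(\theta)+\langle\nabla\Phi(\theta),h\rangle+\tfrac{r-1}2\|h\|_r^2 .
\]
Call $\pm\re\zeta_c$ and $\pm\im\zeta_c$, with $c$ regular, the tests. Let $J=\lceil\log_2(p\tau^2)\rceil$, so that $|y_c|\le2^J$. Start from $\theta=0$ and run through the stages $j=J,\dots,0$. In stage $j$, as long as some test $\zeta$ satisfies $\langle\zeta,g_0-\nabla\Phi(\theta)\rangle>2^j/p$, update
\[
 \theta\leftarrow\theta+\frac{2^j}{p(r-1)\tau^2}\,\zeta .
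\]
Each update lowers the nonnegative quantity $\Phi(\theta)-\langle\theta,g_0\rangle+\frac12\|g_0\|_{r'}^2$ by at least $4^j/(2K(r-1)\tau^2)$. The numbers $t_j$ of updates in the stages therefore satisfy
\begin{equation}\label{eq:updates}
 \sum_j4^jt_j\le C_*K\rho^{2-4/r}.
\end{equation}
At the end of stage $j$ put $y_c^{(j)}=p\langle\zeta_c,\nabla\Phi(\theta)\rangle$ for regular $c$, and $y_c^{(j)}=0$ otherwise. Then $|y_c^{(j)}-y_c|\le2^{j+1}$.

Write $c'\sim c$ if $c$ and $c'$ have $\ell^\infty$ distance at most $R$ modulo $p$, and let $y_c^*=\max_{c'\sim c}|y_{c'}|$. Let $j(c)$ be the largest $j\ge1$ with $\max_{c'\sim c}|y^{(j)}_{c'}|\ge2^{j+2}$, and let $j(c)=0$ if there is none. Then
\begin{equation}\label{eq:jc}
 y_c^*\le12\cdot2^{j(c)},\qquad2^{j(c)}\le1+y_c^*,\qquad\E\sum_c4^{j(c)}\lesssim R^2K ,
\end{equation}
where the last bound uses \eqref{eq:y}. Given $u^\bullet$, the updates of the stages $J,\dots,j$ determine the cells of level $j$.

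\medskip\noindent\emph{Step III: Quantization of the atom.}
We have $\hat f(\xi)=\sum_{c'}\hat f(c'/p)\,\mathcal D(\xi-c'/p)$ with $\mathcal D=K^{-1}\widehat{\mathbf 1_Q}$. By summation by parts, the $H^6([0,1]^2)$ norm of $t\mapsto\mathcal D((m+t)/p)$ is $O((1+|m_1|)^{-1}(1+|m_2|)^{-1})$, with distances taken modulo $p$. By \eqref{eq:iso} the variables $\hat f(c'/p)$ are orthonormal. Hence the terms with $c'\not\sim c$ sum to a function whose squared $C^4$ norm on the rescaled cell $c$ has mean $O(1/R)$. In the terms with $c'\sim c$ we replace $\hat f(c'/p)$ by $y_{c'}$ and use \eqref{eq:y}. This gives an absolute $C_1$ and variables $\Delta_c\ge0$ with
\[
 m_c(f)\le C_1R^2y_c^*+\Delta_c,\qquad\frac1K\,\E\sum_c\Delta_c^2\lesssim\frac1R+R^4(T^{-2}+\tau^{-1}).
\]

Let $\mathcal N$ be a finite $\varepsilon'$-net of the $C^4$ ball of radius $24C_1R^2$, with $0\in\mathcal N$. On each cell let $b$ be an element of $2^{j(c)}\mathcal N$ nearest to $\hat f$ in the supremum norm. The error is always at most $m_c(f)$. If $m_c(f)\le24C_1R^22^{j(c)}$, it is at most $\varepsilon'2^{j(c)}$. Otherwise \eqref{eq:jc} gives $m_c(f)\le2\Delta_c$. Therefore
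\[
 \E\|b-\hat f\|^2\lesssim(\varepsilon'R)^2+R^{-1}+R^4(T^{-2}+\tau^{-1}).
\]
Given $\varepsilon\in(0,1)$, we choose $R,T,\tau,\varepsilon'$ so that the left side is at most $\varepsilon^4$. Finally, we reset $b$ to $0$ on the event $\|b-\hat f\|>\varepsilon$. We then have
\begin{equation}\label{eq:bfinal}
 \|b\|\le1+\varepsilon,\qquad\E\|b-\hat f\|^2\le2\varepsilon^2,\qquad|b-\hat f|\le m_c(f)\ \text{ and }\ |b|\le C_*2^{j(c)}\ \text{ on cell }c.
\end{equation}

\medskip\noindent\emph{Step IV: Comparison with a Gaussian.}
Put $G=U_b(X)+((1+\varepsilon)^2-\|b\|^2)^{1/2}\gamma$. By \eqref{eq:bfinal} the second term has mean square $O(\varepsilon)$. By \eqref{eq:iso},
\[
 \E|g(X)-U_{\hat f}(X)|^2=K^{-1}\E\|P_X(u-U_1)\|_2^2\lesssim T^2K/N^2 .
\]
The Sobolev embedding and \eqref{eq:iso} also give $\E[m_c(f)^2\mid W]\lesssim1$, and thus $\E\,m_c(f)^2|W(\xi)|^4\lesssim1$. From \eqref{eq:bfinal} and the Cauchy--Schwarz inequality we infer
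\[
 \E|U_{b-\hat f}(X)|^2\le\frac1{N^2}\sum_\xi\E|b(\xi)-\hat f(\xi)|^2|W(\xi)|^2\lesssim\big(\E\|b-\hat f\|^2\big)^{1/2}\lesssim\varepsilon .
\]
Hence $\E|g(X)-G|\le1/10$ if $\varepsilon$ and $p/N$ are small enough.

Condition on $u^\bullet$, which is independent of $W$. Let $Y_j$ list the updates of the stages $J,\dots,j$, each by its stage and its test, followed by the net elements of the cells of level at least $j$. This is a graded description of $b$. An update takes at most $C_*\log p$ bits and a net element at most $C_*$ bits. By \eqref{eq:list}, \eqref{eq:updates} and \eqref{eq:jc},
\[
 \sum_j4^j\Ent(Y_j\mid u^\bullet)\le C_*K\big(1+\rho^{2-4/r}\log p\big).
\]
Lemma~\ref{lem:coupling}, applied conditionally, provides $G'\sim\mathcal N(0,(1+\varepsilon)^2)$ with
\[
 \E|G-G'|^2\le C_*\big(K/N^2+\rho^{2-4/r}\Lambda\big).
\]
On the other hand, $\E|G-G'|\ge\sqrt{2/\pi}-\rho-\frac1{10}>\frac1{10}$. For small $p/N$ this forces $\rho^{2-4/r}\Lambda\ge1/C_*$, and the theorem follows from the choice of $r$. \qed

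\end{document}
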